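\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\COR}{\mathrm{COR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tri}{\operatorname{tri}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\Av}{\operatorname{Av}}

\title{The number of convex cones needed to lift the cut polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

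\begin{document}
\maketitle

\begin{abstract}
A large convex constraint can sometimes be traded, with the help of auxiliary
variables, for several smaller ones. Saunderson measured the size of a convex
cone by its longest chain of faces, showed that neighborliness can rule out every
finite decomposition into small cones, and asked for strong lower bounds on the
number of cones when a decomposition does exist.

This paper answers that question for the cut polytope, for every chain length at
once. Branching on $j$ variables writes the cone over this polytope as a sum of
$2^j$ smaller cones. The main result says that no lifted representation, using
any closed convex cones whatsoever, improves on branching by more than a constant
factor in the exponent and a linear factor overall. In particular, exponentially
many cones are needed even if each may have $99\%$ of the dimension of the
polytope. Earlier exponential bounds for this polytope concerned linear and
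semidefinite lifts. We also show that for any polytope the number of cones needed
is determined by the face lattice, up to a shift of one in the chain length. It
follows that the perfect matching polytope has a lift using polynomially many
strictly convex cones. For neighborly polytopes we replace the Ramsey-theoretic
bound by a logarithmic bound of the correct order.
\end{abstract}

\section{Introduction}

A closed convex cone $C$ has a \emph{$K$-lift} if $C=\pi(K\cap L)$ for a linear
map $\pi$ and a linear subspace $L$~\cite{GPT13}. When
$K=K_1\times\cdots\times K_m$, such a lift replaces the constraint $x\in C$ by $m$
separate convex constraints coupled by linear equations. This is useful if there
are few factors and each is much simpler than $C$. We study the trade-off between
these two requirements.

Fawzi~\cite{Faw19} and Averkov~\cite{Ave19} found cones that have no lift using
finitely many positive semidefinite cones of a given size.
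Saunderson~\cite{Sau20} showed that their obstruction applies to arbitrary
factors without long chains of faces. These results are qualitative. For
polytopes, where lifts using rays always exist, they give only the very slowly
growing bounds on $m$ that come from inverting hypergraph Ramsey numbers. Finding
techniques for stronger bounds is posed as a problem in~\cite[Section~5]{Sau20}.

Strong bounds are known when the factors are of a prescribed kind.
\begin{itemize}
\item Linear lifts of the cut polytope of the complete graph on $n+1$ vertices
have exponential size~\cite{FMPTW15}, in fact size at least
$(3/2)^n$~\cite{KW15}.
\item Fawzi and Parrilo~\cite{FP13} showed that a lift of this polytope using the
cone $\cS_+^k$ of $k\times k$ positive semidefinite matrices needs at least
$\kappa(k)(1-3^{-k})^{-n/k}$ factors, for some $\kappa(k)>0$. This is exponential
for fixed $k$, and trivial once $k\geq\log_3 n$. It is the earlier result closest
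to ours.
\item For semidefinite lifts with unrestricted blocks, superpolynomial bounds
were first proved in~\cite{LRS15}. Exponential or nearly exponential bounds are
now known for several combinatorial problems~\cite{KL26,Ope26,PP26}.
\item Brown, Pashkovich, and Tun\c{c}el~\cite{BPT25} use counting to show that a
given cone, if its factorizations can be normalized, cannot lift every member of a
large family of polytopes.
\end{itemize}
In this paper the factors are arbitrary. They may be designed for the polytope at
hand, and they need not be semialgebraic or computationally tractable. In such a
model one factor suffices as soon as it may be as large as $C$. We show that, for
the cut polytope, exponentially many factors are needed almost up to that point.

\subsection{Chains of faces, branching, and our main result}

Following~\cite{Sau20}, write $\ell(K)$ for the largest number of nonempty faces
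in a strictly increasing chain of faces of $K$. One always has
$\ell(K)\leq\dim(K)+1$, but $\ell(K)$ may be bounded for cones of arbitrarily
large dimension.

\begin{definition}
For a closed convex cone $C$ and a positive integer $k$, let $m_k(C)$ be the least
$m$ such that $C$ has a $K_1\times\cdots\times K_m$-lift, where the $K_i$ are
closed convex cones with $\ell(K_i)\leq k+1$.
\end{definition}

For $y\in\{0,1\}^n$ let $v(y)=(1,(y_i)_i,(y_iy_j)_{i<j})$, and define
\[
\COR_n:=\cone\{v(y):y\in\{0,1\}^n\},\qquad
D_n:=\dim(\COR_n)=1+\binom{n+1}{2}.
\]
This is the cone over the correlation polytope, which is linearly isomorphic to
the cut polytope of the complete graph on $n+1$ vertices~\cite{DL97}.

There is an obvious way to decompose $\COR_n$. If we fix the last $n-r$
coordinates of $y$, the remaining vectors $v(y)$ generate a cone of dimension
$D_r$. The sum of these $2^{n-r}$ cones is $\COR_n$, so their product is a lift of
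it. We call this \emph{branching}. Our main result is that nothing does much
better.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, whenever $n\geq2$,
$0\leq r\leq n$, and $D_r\leq k<D_{r+1}$,
\[
\frac{2^{c(n-r)}}{n}\;\leq\; m_k(\COR_n)\;\leq\;2^{n-r}.
\]
\end{theorem}

\subsection{A converse, and neighborly cones}

The proof of Theorem~\ref{thm:main} uses only the pattern of zeros among the
slacks of valid inequalities. Our second result shows that, for polytopes, little
else can matter.

\begin{definition}
A \emph{staircase} of length $L$ in a nonnegative matrix $M$ (possibly infinite) is
a sequence of positions $(f_1,x_1),\ldots,(f_L,x_L)$ such that $M(f_p,x_p)>0$ for
all $p$, and $M(f_q,x_p)=0$ for $p<q$. The \emph{triangular rank} $\tri(M)$ is the
greatest length of a staircase.
\end{definition}

The \emph{slack matrix} of a proper polyhedral cone $C$ has entries
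$\langle f,v\rangle$, with a row for each facet normal $f$ and a column for each
extreme ray generator $v$. Let $\tau_k(C)$ be the least $m$ such that its support
is the union of the supports of $m$ matrices of triangular rank at most $k$. This
number depends only on the face lattice of $C$. A matrix has triangular rank at
most one exactly when its support is a product set, so $\tau_1$ is the rectangle
covering number~\cite{Yan91,FKPT13}.

\begin{theorem}\label{thm:converse}
For every proper polyhedral cone $C$ and every $k\geq1$,
\[ m_{k+1}(C)\leq\tau_k(C)\leq m_k(C). \]
\end{theorem}

Finally we return to the obstruction of~\cite{Ave19,Sau20}. A proper cone $C$ is
\emph{$k$-neighborly with respect to} a set $V$ of extreme ray generators if, for
each $k$-element set $W\subseteq V$, some element of $C^*$ vanishes on $W$ and
nowhere else on $V$. Proposition~4.5 of~\cite{Sau20} bounds $|V|$ by a $k$-uniform
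Ramsey number with $(k+1)^m$ colors. It turns out that the number of colors is
nearly a bound by itself.

\begin{proposition}\label{prop:nb}
If a proper cone $C$ is $k$-neighborly with respect to a finite set $V$, and
$m_k(C)=m<\infty$, then $|V|\leq k(k+1)^m$.
\end{proposition}

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, and $e_i$ for the standard basis vectors. The dual
of a cone $C$ is $C^*$. A convex cone is \emph{proper} if it is closed, pointed,
and has nonempty interior; the cone over a polytope is regarded as a proper cone in
its span. Addition modulo two is $\oplus$, and $y_{<i}=(y_1,\ldots,y_{i-1})$.
Logarithms are natural unless a base is shown, and $\KL$ is relative entropy.

\subsection{Outline}
Section~\ref{sec:con} describes consequences of these results.
Section~\ref{sec:pre} passes from lifts to a combinatorial problem, which is solved
in Section~\ref{sec:main}. Theorem~\ref{thm:converse} and
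Proposition~\ref{prop:nb} are proved in Section~\ref{sec:converse}, and
Section~\ref{sec:disc} lists some open questions.

\section{Consequences of the main results}\label{sec:con}

\subsection{Convex formulations of the cut polytope}

\subsubsection{The threshold is the full dimension}
For $r<n$, the difference $D_n-D_r=(n-r)(n+r+1)/2$ lies between $(n-r)n/2$ and
$(n-r)n$. Theorem~\ref{thm:main} therefore gives the following.

\begin{corollary}\label{cor:eps}
If $k\leq(1-\varepsilon)D_n$ with $\varepsilon>0$, then
$m_k(\COR_n)\geq2^{c\varepsilon n/2}/n$. For a sequence $k=k(n)$, the number
$m_k(\COR_n)$ is bounded by a polynomial in $n$ if and only if
$k\geq D_n-O(n\log n)$.
\end{corollary}

The first statement applies to any mixture of the following factors
(see~\cite[Section~2.2]{Sau20}): cones of dimension at most $k$, positive
semidefinite cones of order at most $k$, hyperbolicity cones of degree at most
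$k$, and, if $k\geq2$, smooth cones of any dimension. As in~\cite{Sau20},
\emph{smooth} means pointed and strictly convex, so that every face other than
$\emptyset$, $\{0\}$, and the cone itself is a ray.

It can also be read without cones. Suppose that the cut polytope is the linear
image of a set defined by any number of linear equations and by $m$ closed convex
constraints, each involving at most $(1-\varepsilon)n^2/2$ of the variables, with
$\varepsilon>0$ fixed. Homogenizing the constraints gives a lift of $\COR_n$,
because recession directions map to zero. The free variables contribute one more
factor, a subspace. Hence $m=2^{\Omega(n)}$.

\subsubsection{An explicit exponent}
The constant $c$ given by our proof is small. When $k=o(n^2)$, a simpler argument
gives $m_k(\COR_n)\geq(3/2)^{n-o(n)}$. More precisely, we prove the following in
Section~\ref{sec:explicit}.

\begin{proposition}\label{prop:explicit}
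If $1\leq r\leq n$ and $k<D_r$, then
$m_k(\COR_n)\geq 3^n\big/\sum_{j<r}\binom{n}{j}2^{n-j}$.
\end{proposition}

The case $r=1$ is the bound of~\cite{KW15}. The case $r=2$ shows that a lift using
second-order cones and three-dimensional cones, such as exponential and power
cones, has at least $(3/2)^n/(1+n/2)$ factors.

\subsubsection{Other cones}
The number $m_k$ does not increase on passing to a linear section or a closed
linear image. The correlation polytope is an image of a face of the traveling
salesman polytope on $O(n^2)$ cities~\cite{FMPTW15}. So there is $c'>0$ such that
the cone over the traveling salesman polytope on $N$ cities has
$m_k=2^{\Omega(\sqrt N)}$ for all $k\leq c'N$.

\subsection{Polytopes that need only a few smooth cones}

\subsubsection{Perfect matchings}
The perfect matching polytope of the complete graph on $n$ vertices has rectangle
covering number $O(n^4)$~\cite[Lemma~3.1]{FKPT13}. The factors constructed in
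Theorem~\ref{thm:converse} are pointed, so for $k=1$ they are smooth.

\begin{corollary}\label{cor:matching}
The cone over the perfect matching polytope has a lift using $O(n^4)$ smooth
cones.
\end{corollary}

Linear and semidefinite lifts of this polytope have exponential
size~\cite{Rot17,Ope26}. There is no conflict, since our factors have exponential
dimension. By Theorem~\ref{thm:main}, the same freedom does not help for the cut
polytope. Thus $m_k$, for each fixed $k\geq2$, separates matchings from cuts.

\subsubsection{Neighborly polytopes}
A simplicial $d$-polytope with $N$ vertices has $\tau_1=O(d^2\log N)$, by a
standard argument (see~\cite{FKPT13}). Indeed, put each vertex in a set $X$
independently with probability $1/(d+1)$, and pair $X$ with the facets that avoid
it. This rectangle covers any one of the at most $N^{d+1}$ positive entries with
probability at least $1/(e(d+1))$. Combining this with
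Theorem~\ref{thm:converse} and Proposition~\ref{prop:nb}, we find that for fixed
$k\geq2$ the cone over a cyclic $2k$-polytope with $N$ vertices has
$m_k=\Theta(\log N)$. So Proposition~\ref{prop:nb} has the correct order.

\section{Technical preliminaries}\label{sec:pre}

\subsection{From lifts to staircases}
We use the factorization theorem of Gouveia, Parrilo, and Thomas~\cite{GPT13} in
the following form.

\begin{theorem}[{\cite[Theorem~3.3 and Lemma~3.4]{Sau20}}]\label{thm:gpt}
Let $C$ be a proper cone with $m_k(C)=m<\infty$. Then there are closed convex cones
$K_1,\ldots,K_m$ with $\ell(K_i)\leq k+1$, and maps $A_i:C^*\to K_i^*$ and
$B_i:C\to K_i$, such that
\[
\langle f,x\rangle=\sum_{i=1}^m\langle A_i(f),B_i(x)\rangle
\qquad\text{for all $f\in C^*$ and $x\in C$.}
\]
\end{theorem}

Write $M_i(f,x)=\langle A_i(f),B_i(x)\rangle\geq0$. For positive semidefinite
factors the next observation is well known; see~\cite{LT12}.

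\begin{lemma}\label{lem:tri}
Each $M_i$ has triangular rank at most $k$.
\end{lemma}
\begin{proof}
Given a staircase $(f_1,x_1),\ldots,(f_L,x_L)$ in $M_i$, define
\[
F_p=\{u\in K_i:\langle A_i(f_q),u\rangle=0\text{ for all }q>p\},
\qquad p=0,\ldots,L.
\]
These are nested nonempty faces of $K_i$, and $B_i(x_p)\in F_p\setminus F_{p-1}$.
So $L+1\leq\ell(K_i)$.
\end{proof}

\subsection{Hypermetric inequalities and ladders}
A polynomial of degree at most two that is nonnegative on $\{0,1\}^n$ defines an
element of $\COR_n^*$. For $a\in\ZZ^n$ and $y\in\{0,1\}^n$ we use
\[
f_{a,y}(x)=\bigl(\langle a,y-x\rangle-1\bigr)\bigl(\langle a,y-x\rangle-2\bigr).
\]
It is nonnegative at integer points, being a product of consecutive integers, and
$f_{a,y}(y)=2$. These are instances of the hypermetric inequalities~\cite{DL97}.

\begin{definition}
A sequence $(a^1,y^1),\ldots,(a^L,y^L)$ in $\ZZ^n\times\{0,1\}^n$ is a
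\emph{ladder} of length $L$ if
\[ \langle a^q,y^q-y^p\rangle\in\{1,2\}\qquad\text{whenever $p<q$.} \]
\end{definition}

\begin{lemma}\label{lem:color}
If $m=m_k(\COR_n)$, then $\ZZ^n\times\{0,1\}^n$ can be partitioned into $m$ sets,
none of which contains a ladder of length $k+1$.
\end{lemma}
\begin{proof}
Since $f_{a,y}(y)>0$, we can assign to $(a,y)$ an index $i$ with
$M_i(f_{a,y},v(y))>0$. Along a ladder we have $f_{a^q,y^q}(y^p)=0$ for $p<q$, so
every $M_i$ vanishes at these positions. A ladder whose terms all have index $i$
therefore gives a staircase in $M_i$. Now apply Lemma~\ref{lem:tri}.
\end{proof}

\section{Ladders in dense sets and the proof of Theorem~\ref{thm:main}}
\label{sec:main}

The core of the paper is the following density theorem.

\begin{theorem}\label{thm:ladder}
Let $n\geq2$ and $m\geq1$, and put $t=\log(emn)$. Every set
$S\subseteq[n]^n\times\{0,1\}^n$ with $|S|\geq(2n)^n/m$ contains a ladder of
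length at least $\binom n2-12000\,nt$.
\end{theorem}

The ladder will have one term for almost every pair $i<j$. If $S$ were
unrestricted, we could take $a=\pm e_i\pm e_j$, with signs chosen so that
$\langle a,y-x\rangle$ counts the coordinates in $\{i,j\}$ at which $x$ and $y$
differ. To land in $S$ we add to $a$ a vector that has the same inner product with
all the points $y$ of the ladder. We first show that a family of such vectors
spanning only $O(t)$ dimensions is enough to hide most pairs $\{i,j\}$ from $S$. We
then show that the resulting $O(t)$ linear equations on $y$ cost only $O(t)$
coordinates. Finally, we build the points of the ladder by changing coordinates
one at a time.

Testing a large set on a random partition of the coordinates is an idea familiar
from~\cite{Raz92,Rot17}. The last step is a randomized relative of the
coordinate-by-coordinate inductions that bound the dimension of low-degree
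polynomials restricted to a subset of the cube~\cite{KS05,BHL12}.

\subsection{Hiding two coordinates}
Let $s=\lceil16t\rceil\leq17t$. Let $\xi=(\beta,w)$ range over
$[s]^n\times\{0,1\}^n$. We think of $\beta$ as a partition of $[n]$ into $s$
blocks, some possibly empty. For $\sigma\in\{0,1\}^s$ define
$w^\sigma\in\{0,1\}^n$ by $w^\sigma_i=w_i\oplus\sigma_{\beta(i)}$. For
$z\in\ZZ^n$ and $y\in\{0,1\}^n$ put
\[
F(z,\xi,y)=2^{-s}\sum_{\sigma\in\{0,1\}^s}\mathbf 1_S(z+w^\sigma,y).
\]
Then $0\leq F\leq1$, and $F$ vanishes unless $z\in\{0,\ldots,n\}^n$. For a finitely
supported function $G$ write
\[
\Av[G]=(n+1)^{-n}\sum_{z\in\ZZ^n}\EE_{\xi,y}\,G(z,\xi,y),
\]
where $\xi$ and $y$ are independent and uniform. We have
\[
\delta:=\Av[F]=\frac{|S|}{2^n(n+1)^n}\geq\frac1{em}=ne^{-t},
\]
and so, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Z}
Z:=\Av[F^2]\geq\delta^2\geq n^2e^{-2t}.
\end{equation}

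\begin{lemma}\label{lem:energy}
Let $I_i=\Av\bigl[(F(z+e_i,\xi,y)-F(z,\xi,y))^2\bigr]$. Then
$\sum_{i=1}^nI_i\leq22\,tZ$.
\end{lemma}
\begin{proof}
For $\theta\in[-\pi,\pi]^n$ let
$g_y(\theta)=\sum_a\mathbf 1_S(a,y)e^{-\mathrm i\langle\theta,a\rangle}$. The
Fourier transform of $F(\cdot,\xi,y)$ is $g_y\varphi_\xi$, where
$\varphi_\xi(\theta)=2^{-s}\sum_\sigma e^{\mathrm i\langle\theta,w^\sigma\rangle}$.
Define
\[
\Phi(\theta)=\EE_\xi|\varphi_\xi(\theta)|^2,\qquad
\cE(\theta)=\sum_{i=1}^n(1-\cos\theta_i),\qquad
d\rho=\frac{\EE_y|g_y(\theta)|^2}{(n+1)^n}\,\frac{d\theta}{(2\pi)^n}.
\]
By Parseval's identity, $\rho$ has total mass $\delta\leq1$, and
\[
Z=\int\Phi\,d\rho,\qquad\sum_iI_i=\int2\cE\,\Phi\,d\rho.
\]

We now bound $\Phi$. Fix $\sigma$ and $\sigma'$, and let $p$ be the fraction of the
$s$ positions at which they differ. For uniform $\xi$, the coordinates of
$w^\sigma-w^{\sigma'}$ are independent. Each is $0$ with probability $1-p$, and is
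$1$ or $-1$ with probability $p/2$ each. Hence
\[
\Phi(\theta)=\EE_{\sigma,\sigma'}\prod_{i=1}^n\bigl(1-p(1-\cos\theta_i)\bigr).
\]
If $p\in[1/4,3/4]$ and $u\in[0,2]$, then $|1-pu|\leq1-u/4\leq e^{-u/4}$. By
Hoeffding's inequality, $p\notin[1/4,3/4]$ with probability at most $2e^{-s/8}$.
Therefore
\[
\Phi(\theta)\leq e^{-\cE(\theta)/4}+2e^{-2t}.
\]
The region $\cE\leq8t$ contributes at most $16tZ$ to $\int2\cE\Phi\,d\rho$. On its
complement we have $2\cE\leq4n$ and, by~\eqref{eq:Z},
$\Phi\leq3e^{-2t}\leq3Z/n^2$. So the complement contributes at most
$12Z/n\leq6tZ$.
\end{proof}

Let $\bU$ be the uniform distribution on triples $\omega=(z,\xi,y)$ with
$z\in\{0,\ldots,n\}^n$. Let $\bP$ be the probability distribution
\begin{equation}\label{eq:density}
\bP(\omega)=\frac{F(\omega)^2}{Z}\,\bU(\omega)\leq e^{2t}\,\bU(\omega).
\end{equation}
Put $\eta_i=2y_i-1$. A pair $i<j$ is \emph{blocked} at $\omega$ if
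$F(z+\eta_ie_i+\eta_je_j,\xi,y)=0$.

\begin{lemma}\label{lem:blocked}
$\sum_{i<j}\bP(\text{the pair $i,j$ is blocked})\leq44\,nt$.
\end{lemma}
\begin{proof}
For each fixed $y$ the signs $\eta_i$ are constants, and the sum over $z\in\ZZ^n$ is
translation invariant. Thus
\[
Z\cdot\bP(\text{the pair $i,j$ is blocked})
\leq\Av\bigl[(F(z+\eta_ie_i+\eta_je_j,\xi,y)-F(z,\xi,y))^2\bigr]
\leq2I_i+2I_j.
\]
Sum over the pairs and use Lemma~\ref{lem:energy}.
\end{proof}

To make use of unblocked pairs we must fix the numbers
$\langle z+w^\sigma,y\rangle$. Define
\[
b=\langle z+w,y\rangle,\qquad
h_l=\sum_{i:\,\beta(i)=l}(y_i\oplus w_i)\quad(l\in[s]),\qquad
\Gamma(\omega)=(z,\xi,h,b).
\]

\begin{lemma}\label{lem:rung}
Suppose that the pair $i<j$ is not blocked at $\omega=(z,\xi,y)$. Then there is $a$
with $(a,y)\in S$ such that, for every $x\in\{0,1\}^n$ with
$\Gamma(z,\xi,x)=\Gamma(\omega)$,
\[
\langle a,y-x\rangle=\mathbf 1[x_i\neq y_i]+\mathbf 1[x_j\neq y_j].
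\]
\end{lemma}
\begin{proof}
For some $\sigma$, the vector $a=z+w^\sigma+\eta_ie_i+\eta_je_j$ satisfies
$(a,y)\in S$. Since $(1-2w_u)y_u=(y_u\oplus w_u)-w_u$ for each coordinate $u$, we
have
\[
\langle z+w^\sigma,y\rangle
=b+\sum_{l:\,\sigma_l=1}\Bigl(h_l-\sum_{u:\,\beta(u)=l}w_u\Bigr).
\]
The right-hand side depends only on $\sigma$ and $\Gamma$, so
$\langle z+w^\sigma,y-x\rangle=0$. Finally,
$\eta_i(y_i-x_i)=\mathbf 1[x_i\neq y_i]$, and likewise for $j$.
\end{proof}

\subsection{Most coordinates remain free}
For $\omega$ in the support of $\bP$, let
$p_i(\omega)=\bP(y_i=1\mid\Gamma,y_{<i})$. We call $i$ \emph{balanced} at $\omega$
if $p_i\in[1/8,7/8]$. The entropy of $h$ can be of order $s\log(n/s)$, so a direct
entropy count of the unbalanced coordinates would lose a logarithm. We avoid this
by comparing $\bP$ with the uniform distribution conditioned on the same value of
$h$.

\begin{lemma}\label{lem:balanced}
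$\sum_{i=1}^n\bP(\text{$i$ is not balanced})\leq1112\,t$.
\end{lemma}
\begin{proof}
Let $\Gamma_0=(z,\xi,h)$ and $q_i=\bU(y_i=1\mid\Gamma_0,y_{<i})$. Let $N_l$ be the
number of $i$ in block $l$ with $q_i\notin[1/4,3/4]$, and let $N=\sum_lN_l$.

First we bound $\EE_{\bP}N$. Under $\bU$, given $(z,\xi)$, the bits
$y_u\oplus w_u$ are independent and uniform. Call those with $u\geq i$ and
$\beta(u)=\beta(i)$ the \emph{tail} of $i$. Given $\Gamma_0$ and $y_{<i}$, the bits
of the tail are exchangeable and their sum is known. So $q_i$ is the fraction of
ones in the tail if $w_i=0$, and the fraction of zeros if $w_i=1$. In particular
the $N_l$ are independent under $\bU$, given $(z,\xi)$. For a tail of length $L$,
this fraction lies outside $[1/4,3/4]$ with probability at most $2e^{-L/8}$. The
tails in one block have distinct lengths, so $N_l$ is at most the length of the
longest such tail in block $l$. Hence
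\[
\EE_{\bU}\bigl[e^{N_l/16}\mid z,\xi\bigr]
\leq1+\sum_{L\geq1}2e^{-L/8}e^{L/16}\leq33.
\]
By Jensen's inequality and~\eqref{eq:density},
\[
\EE_{\bP}N\leq16\log\EE_{\bP}e^{N/16}\leq16(2t+s\log33)\leq984\,t.
\]

Next we compare $p_i$ with $q_i$, viewed as Bernoulli distributions. Since $b$ is a
function of $(z,\xi,y)$, we have
$\bP(y\mid\Gamma)=\bP(y\mid\Gamma_0)/\bP(b\mid\Gamma_0)$. The chain rule gives
\[
\sum_{i=1}^n\EE_{\bP}\KL(p_i\|q_i)
=\EE_{\bP}\log\frac{\bP(y\mid\Gamma)}{\bU(y\mid\Gamma_0)}
=\EE_{\bP}\log\frac{\bP(y\mid\Gamma_0)}{\bU(y\mid\Gamma_0)}
+\EE_{\bP}\log\frac1{\bP(b\mid\Gamma_0)}.
\]
The first term on the right is at most $\KL(\bP\|\bU)\leq2t$. The second is a
conditional entropy of $b$. As $b$ takes at most $n^2+n+1\leq e^{2t}$ values, it is
also at most $2t$.

If $i$ is not balanced and $q_i\in[1/4,3/4]$, then $|p_i-q_i|\geq1/8$, and
Pinsker's inequality gives $\KL(p_i\|q_i)\geq1/32$. The expected number of such $i$
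is therefore at most $128t$. Adding $\EE_{\bP}N$ completes the proof.
\end{proof}

\subsection{Building the ladder}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
For $i\in[n]$ define a random operation $R_i$ on the support of $\bP$. If $i$ is
not balanced at $\omega$, the operation fails. Otherwise it returns a sample from
$\bP$, conditioned to have the same $\Gamma$ and the same $y_{<i}$ as $\omega$, and
the opposite value of $y_i$.

Suppose that the input has a (sub-probability) distribution bounded pointwise by
$\lambda\bP$. We claim that the successful outputs have a distribution bounded by
$7\lambda\bP$. Let $\omega'$ be a point at which $i$ is balanced; no other point
can be an output. Let $H$ be the event that $\Gamma$, $y_{<i}$, and $y_i$ agree
with those of $\omega'$, and let $\overline H$ be the same event with $y_i$
reversed. The output is $\omega'$ with probability at most
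\[
\lambda\bP(\overline H)\,\frac{\bP(\omega')}{\bP(H)}\leq7\lambda\bP(\omega'),
\]
as claimed.

Now sample $\omega$ from $\bP$. For each $i$, sample $\omega^i=R_i(\omega)$ once.
For each $j>i$, sample $\omega^{ij}=R_j(\omega^i)$ if $\omega^i$ exists. Call
$(i,j)$ \emph{good} if both operations succeed and the pair $i,j$ is not blocked at
$\omega^{ij}$. By the claim, $(i,j)$ fails to be good with probability at most
\[
\bP(\text{$i$ is not balanced})+7\,\bP(\text{$j$ is not balanced})
+49\,\bP(\text{the pair $i,j$ is blocked}).
\]
By Lemmas~\ref{lem:blocked} and~\ref{lem:balanced}, the expected number of pairs
that are not good is at most
\[ 8n\cdot1112\,t+49\cdot44\,nt\leq12000\,nt. \]
Fix an outcome with at most this many such pairs.

All the triples constructed have the same value of $\Gamma$. Denote their last
components by $y$, $y^i$, and $y^{ij}$. For each good pair let $a^{ij}$ be given by
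Lemma~\ref{lem:rung} at $\omega^{ij}$, so that $(a^{ij},y^{ij})\in S$. Let
$(i',j')$ be a good pair that is lexicographically larger than $(i,j)$.
\begin{itemize}
\item If $i'>i$, then $y^{i'j'}_i=y_i$, whereas $y^{ij}_i=y^i_i=1-y_i$.
\item If $i'=i$ and $j'>j$, then $y^{ij'}_j=y^i_j$, whereas $y^{ij}_j=1-y^i_j$.
\end{itemize}
In both cases Lemma~\ref{lem:rung} gives
$\langle a^{ij},y^{ij}-y^{i'j'}\rangle\in\{1,2\}$. So the elements
$(a^{ij},y^{ij})$, listed over the good pairs in decreasing lexicographic order,
form a ladder in $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Branching gives the upper bound. For the lower bound let $m=m_k(\COR_n)$. One of
the sets in Lemma~\ref{lem:color} contains at least a $1/m$ fraction of
$[n]^n\times\{0,1\}^n$. By Theorem~\ref{thm:ladder},
\[
\binom n2-12000\,n\log(emn)\leq k\leq D_{r+1}-1=\binom{r+2}{2}.
\]
Since $\binom n2-\binom{r+2}2=(n-r-2)(n+r+1)/2$, it follows that
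\[ n-r\leq2+24000\log(emn). \]
Because $mn\geq2$, the right-hand side is at most an absolute constant times
$\log_2(mn)$.
\end{proof}

\subsection{The explicit exponent}\label{sec:explicit}
The following argument combines the induction of Kaibel and Weltge~\cite{KW15} with
that of the Sauer--Shelah lemma~\cite{Sau72}.

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Let $T=\{00,01,11\}$, and identify $T^n$ with the set of pairs $(a,y)$ of binary
vectors with $a\leq y$. Say that $S\subseteq T^n$ \emph{shatters} $R\subseteq[n]$
if there is a partition $[n]\setminus R=R_0\cup R_1$ such that every element of
$T^R$ is the restriction of some $(a,y)\in S$ with $a=0$ on $R_0$ and $y=1$ on
$R_1$.

Suppose that $S$ shatters an $r$-element set $R$. For each $I\subseteq R$ with
$|I|\leq2$, choose $(a^I,y^I)\in S$ as in the definition, with both vectors equal
on $R$ to the indicator of $I$. Then $\langle a^I,y^I-y^J\rangle=|I\setminus J|$.
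Listing the sets $I$ by increasing size gives a ladder of length $D_r>k$. By
Lemma~\ref{lem:color}, it is therefore enough to show that a set $S$ which shatters
no $r$-element set has
\[
|S|\leq\psi(n,r):=\sum_{j<r}\binom nj2^{n-j}.
\]

We prove this for all $n,r\geq0$ by induction on $n$. It holds for $r=0$, because
every nonempty $S$ shatters $\emptyset$. It also holds for $n=0$. Otherwise let
$S_{00},S_{01},S_{11}\subseteq T^{n-1}$ be the sections of $S$ along the last
coordinate. Then
\[
|S|\leq|S_{00}\cup S_{01}|+|S_{01}\cup S_{11}|+|S_{00}\cap S_{01}\cap S_{11}|.
\]
The first two sets on the right shatter no $r$-element set, as one sees by adding
$n$ to $R_0$ or to $R_1$ respectively. The third shatters no $(r-1)$-element set,
as one sees by adding $n$ to $R$. Hence
$|S|\leq2\psi(n-1,r)+\psi(n-1,r-1)=\psi(n,r)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:converse} and Proposition~\ref{prop:nb}}
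\label{sec:converse}

\subsection{Cones with only the necessary faces}
Lemma~\ref{lem:tri} can nearly be reversed for finite matrices. The idea is to
enlarge an orthant until it is strictly convex everywhere except along the faces
required by the zeros of the matrix.

\begin{lemma}\label{lem:inflate}
Let $N$ be a finite nonnegative matrix with $\tri(N)\leq k$. There are a closed
pointed convex cone $K$ with $\ell(K)\leq k+2$, and vectors $A(f)\in K^*$ and
$B(v)\in K$, such that $N(f,v)=\langle A(f),B(v)\rangle$ for every row $f$ and
column $v$.
\end{lemma}
\begin{proof}
Zero columns can be assigned $B(v)=0$ and removed, and if $N=0$ we take $K=\{0\}$.
So assume that the set $V$ of columns is nonempty and no column is zero. Let
$V_f\subseteq V$ be the support of row $f$. For $x\in\RR^V$ put
$N_f(x)=\sum_vN(f,v)x_v$ and $\Sigma(x)=\sum_vx_v$.

Define $\phi(u,\alpha)=\|u\|^2/\alpha$ for $\alpha>0$, $\phi(0,0)=0$, and
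$\phi=+\infty$ otherwise. This function is convex, lower semicontinuous, and
positively homogeneous. So is
\[
g(x)=\phi(x,\Sigma(x))+\sum_f\phi(x|_{V_f},N_f(x)).
\]
Each $g(e_v)$ is finite. Choose $\lambda>\max_vg(e_v)$ and let
\[ K=\{x\in\RR^V:g(x)\leq\lambda\Sigma(x)\}. \]
This is a closed convex cone. It is pointed because $\Sigma>0$ on
$K\setminus\{0\}$. It contains each $e_v$, and each $N_f$ is nonnegative on it. So
$A(f)=N_f$ and $B(v)=e_v$ give the required factorization.

It remains to find the faces of $K$. Call $G\subseteq V$ a \emph{flat} if its
complement is a (possibly empty) union of sets $V_f$. For $x\in K$ we have
$N_f(x)=0$ if and only if $x|_{V_f}=0$. Hence $K_G=K\cap\RR^G$ is a face for every
flat $G$. Consider a nonzero face of $K$ and a point $x\neq0$ in its relative
interior.

Suppose first that $g(x)=\lambda\Sigma(x)$. If $x=x'+x''$ with $x',x''\in K$
nonzero, then equality holds in $g(x)\leq g(x')+g(x'')$, and hence in the
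corresponding inequality for the first term of $g$. Strict convexity of
$\|\cdot\|^2$ forces $x'/\Sigma(x')=x''/\Sigma(x'')$. So the face is a ray.

Suppose instead that $g(x)<\lambda\Sigma(x)$. Let $G$ be the complement of the
union of those $V_f$ with $N_f(x)=0$. Then $x\in\RR^G$, so $G$ is a nonempty flat.
The terms of $g$ with $N_f(x)=0$ vanish identically on $\RR^G$, and the other terms
are continuous at $x$. Thus $K_G$ contains a neighborhood of $x$ in $\RR^G$, and
the face is $K_G$.

A chain of nonempty faces therefore consists of at most $\{0\}$, one ray, and faces
$K_{G_1}\subsetneq\cdots\subsetneq K_{G_L}$ with each $G_p$ a nonempty flat. As $K$
contains every $e_v$, we have $G_1\subsetneq\cdots\subsetneq G_L$. The set
$G_0=\emptyset$ is also a flat, since no column is zero. For each $p\in[L]$ choose
$v_p\in G_p\setminus G_{p-1}$, and a row $f_p$ that vanishes on $G_{p-1}$ but not
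at $v_p$. These positions form a staircase, so $L\leq k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The inequality $\tau_k(C)\leq m_k(C)$ follows from Theorem~\ref{thm:gpt} and
Lemma~\ref{lem:tri}.

For the other inequality, take a cover of the support of the slack matrix by
$m=\tau_k(C)$ supports of triangular rank at most $k$. Divide each positive entry
equally among the supports that contain it. This writes the slack matrix as
$N_1+\cdots+N_m$ with $N_i\geq0$ and $\tri(N_i)\leq k$. Apply
Lemma~\ref{lem:inflate} to each $N_i$, and let $K$ be the product of the resulting
cones. We obtain $A(f)\in K^*$ and $B(v)\in K$ with
$\langle f,v\rangle=\langle A(f),B(v)\rangle$.

We finish as in~\cite{Yan91,GPT13}. Let $L$ be the subspace of vectors $u$ for which
there is an $x$ with $\langle A(f),u\rangle=\langle f,x\rangle$ for every facet
normal $f$. Since $C$ is pointed, $x$ is unique and depends linearly on $u$. Extend
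$u\mapsto x$ to a linear map $\pi$. If $u\in K\cap L$, then $\pi(u)$ satisfies
every facet inequality of $C$. Conversely, $B(v)\in K\cap L$ and $\pi(B(v))=v$ for
every extreme ray generator $v$. So $C=\pi(K\cap L)$.
\end{proof}

\subsection{Neighborliness without Ramsey's theorem}

\begin{proof}[Proof of Proposition~\ref{prop:nb}]
Take the factorization of Theorem~\ref{thm:gpt} and fix a linear order on $V$. For
$W\subseteq V$, let $F_i(W)$ be the smallest nonempty face of $K_i$ containing
$B_i(W)$. For $x\in V$ put
\[ J(x,W)=\{i\in[m]:B_i(x)\in F_i(W)\}. \]
We encode each $v\in V$ by the following procedure. Start with $W_0=\emptyset$ and
$X_0=V$. At step $j=0,1,\ldots$, record $J_j=J(v,W_j)$, and let $x_j$ be the first
element of
\[ Y_j=\{x\in X_j:J(x,W_j)=J_j\}, \]
a set that contains $v$. Stop if $x_j=v$. Otherwise continue with
$W_{j+1}=W_j\cup\{x_j\}$ and $X_{j+1}=Y_j\setminus\{x_j\}$.

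We claim that the procedure stops at some step $j\leq k-1$. If not, then $|W_k|=k$
and $v\notin W_k$. The sets $J_j$ increase with $j$. So if $i\notin J_{k-1}$, then
$B_i(x_j)\notin F_i(W_j)$ for all $j<k$, and
$F_i(W_0)\subsetneq\cdots\subsetneq F_i(W_k)$. Since $\ell(K_i)\leq k+1$, this
forces $F_i(W_k)=K_i$. If $i\in J_{k-1}$, then $B_i(v)\in F_i(W_{k-1})$. In both
cases $B_i(v)\in F_i(W_k)$. Now let $f\in C^*$ vanish on $W_k$. Each $A_i(f)$
vanishes on $B_i(W_k)$, and hence on $F_i(W_k)$. So $\langle f,v\rangle=0$, which
contradicts neighborliness.

If the procedure stops at step $j$, the sequence
$J_0\subseteq\cdots\subseteq J_j\subseteq[m]$ determines $x_0,\ldots,x_j$, and
hence $v$. There are $(j+2)^m$ such sequences. Therefore
$|V|\leq\sum_{j=0}^{k-1}(j+2)^m\leq k(k+1)^m$.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} determines $\log m_k(\COR_n)$ up to a constant factor
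whenever $n-r$ exceeds a suitable multiple of $\log n$. It does not determine that
factor. It is natural to ask whether branching is asymptotically exact, in the
sense that $\log_2m_k(\COR_n)=n-\sqrt{2k}+o(n)$ for all $k\leq D_n$. By
Theorem~\ref{thm:converse}, this is a question about the face lattice of the cut
polytope alone.

Our results concern exact lifts. For chain length this is unavoidable, since every
proper cone can be approximated arbitrarily well by a single smooth cone.
Approximation does make sense if one bounds the dimension of the factors instead,
and it would be interesting to know the trade-off in that setting.

Corollary~\ref{cor:matching} raises a similar question. Does the perfect matching
polytope have a lift using polynomially many smooth cones of polynomial dimension?
Theorem~\ref{thm:converse} shows that a negative answer could not come from the
lengths of chains of faces alone.

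\end{document}
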